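# Constant-Factor Approximations for Disjoint Paths and Routing in Rounds on Butterflies and on Meshes of Fixed Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study arbitrary connection requests on the undirected butterfly and on the mesh $[N]^q$ of any fixed dimension $q\ge3$. Edges have unit capacity, and no demand exceeds one. Given requests that can be routed fractionally with congestion $C$, we route them in $O(\lceil C\rceil)$ rounds, with at most one unit of demand through each *vertex* in each round. The algorithm is deterministic and runs in polynomial time. On these networks it yields constant-factor approximations for weighted edge-disjoint paths, weighted vertex-disjoint paths, uniform-capacity unsplittable flow, routing in rounds, and congestion minimization. For meshes the constants depend on $q$. The best earlier guarantee we know for disjoint paths on the $n$-vertex butterfly is $O(\log n)$.

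**Key words and phrases.** Disjoint paths, unsplittable flow, all-optical routing, butterfly, mesh, approximation algorithms, multicommodity flow, rounding.

## 1 Introduction

The standard way to assign paths to connection requests is to solve a multi-commodity flow relaxation and round it. On general undirected networks this must lose an unbounded factor, even if each edge may carry any fixed number of paths (Andrews et al. (2010)). On the classical interconnection networks one may hope to lose only a constant. Baveja and Srinivasan (2000) singled out two families that lacked good approximations: the butterfly, and meshes of dimension three and higher. We prove that the loss is constant on both, for uniform capacities and fixed mesh dimension.

**Notation.** The network is an undirected graph $G=(V,E)$ with $n$ vertices and unit edge capacities. We write $[k]=\{1,\dots,k\}$, and $\operatorname{dist}(X,Y)$ for the least distance between a vertex of $X$ and a vertex of $Y$. An instance is a multiset $\mathcal T=\{(s_i,t_i):i\in[k]\}$ of requests with $s_i\ne t_i$, demands $\rho_i\in(0,1]$ and weights $w_i>0$. Any vertex may be a terminal.

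The *butterfly* $B_r$ has vertices $(x,\ell)$, with *row* $x\in\{0,1\}^r$ and *stage* $\ell\in\{0,\dots,r\}$. It has an edge between $(x,\ell-1)$ and $(y,\ell)$ whenever $x$ and $y$ agree outside bit $\ell$. The *mesh* $[N]^q$ joins points at $\ell_1$-distance one. Our results concern all butterflies, and meshes with fixed $q\ge3$. The constants are absolute for butterflies and depend only on $q$ for meshes.

**(i) Disjoint paths and unsplittable flow.** A set of requests is *realizable* if each can be given one path so that no edge carries more than one unit of demand. The uniform-capacity unsplittable flow problem (UCUFP) asks for a realizable set of maximum weight. Its unit-demand case is the weighted maximum disjoint paths problem (MDP).

On the butterfly, Baveja and Srinivasan obtained a polylogarithmic approximation for the UCUFP. They obtained a constant when the *bandwidth* $1/\max_i\rho_i$ is $\Omega(\log\log n)$. Kolman and Scheideler (2006) gave an $O(\log n)$ guarantee for the MDP on the butterfly. Aumann and Rabani (1995) gave polylogarithmic guarantees for routing on meshes of bounded dimension, and Kleinberg and Tardos (1995) achieved a constant for the MDP in two dimensions.

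We approximate the UCUFP to within a constant on both families, with no bandwidth requirement. For unit demands our paths are even vertex-disjoint. This contrasts with the two-dimensional mesh, where vertex-disjoint paths cannot be approximated to within $2^{O(\log^{1-\epsilon}n)}$ unless NP has randomized quasi-polynomial-time algorithms (Chuzhoy, Kim and Nimavat (2018)).

**(ii) Routing in rounds.** Let $\chi(\mathcal T)$ be the least number of realizable sets that partition $\mathcal T$. In an all-optical network this is the number of wavelengths needed. Let $\chi^*(\mathcal T)$ be the least edge congestion of a fractional routing of all requests, so that $\chi\ge\lceil\chi^*\rceil$. Our main result, Theorem 5.1, shows constructively that on both families
$$\chi(\mathcal T)=O(\lceil\chi^*(\mathcal T)\rceil).$$
Our other approximation bounds follow from it.

The closest earlier result is that of Rabani (1996) for unit demands on the two-dimensional mesh. He approximated the value of $\chi$ to within a constant, and found the paths to within a $\operatorname{poly}(\log\log n)$ factor. The two-dimensional methods may well extend to edge-disjoint paths in higher fixed dimension, so we regard the butterfly as the main case. There, the rearrangeability theorem of Beneš (1965) handles permutations between the two outer stages. A general instance has requests of all lengths competing for the same edges.

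**(iii) The approach.** Treating each range of lengths separately costs a constant per range. Instead we keep each request on one of its flow paths wherever possible, and move a small part of the traffic to successively coarser versions of $G$. We call the union of these versions the *pyramid*.

A nested exponential potential decides which traffic to move. The points at which a path changes level are spread along the path. This cannot be done near a terminal, so there we use a single-commodity flow and an exchange argument. These steps apply to any graph with a suitable hierarchy of partitions. Finally, the coarse levels carry so little traffic that a butterfly or mesh can simulate all of them at once with constant congestion.

Several ingredients are known. Routing through hierarchical decompositions appears in Maggs et al. (1997) and Räcke (2002), and exponential potentials in Raghavan (1988) and Aspnes et al. (1997). Our grouping of terminals draws on Shmoys and Tardos (1993) and Chekuri, Khanna and Shepherd (2004). The simulation of a high-capacity coarse network by disjoint paths follows Kleinberg and Tardos (1995).

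Section 2 sets up the tools, and Section 3 rounds flows in the pyramid. Section 4 simulates the pyramid in butterflies and meshes. Section 5 derives the results above, and Section 6 concludes.

## 2 Multi-commodity flow relaxation and rounding tools

A *fractional routing* gives each request a probability distribution on its $(s_i,t_i)$-paths. An optimal one, with support of polynomial size, can be found by linear programming. A walk serving request $i$ has *mass* $\rho_i$. The *load* of a vertex is the total mass of the walks through it, counted with multiplicity. For random walks, load means expected load. Erasing loops never increases a load. "Efficiently" means in deterministic polynomial time.

### 2.1 A rounding lemma

We use the following form of the method of Beck and Fiala (1981) and Karp et al. (1987).

**Lemma 2.1** *Suppose each of finitely many choices has a probability distribution on a finite list of options, and each option is a vector of $\ell_1$-norm at most $\gamma$. We can efficiently select one option per choice so that every coordinate of their sum is within $2\gamma$ of its expectation.*

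**Proof:** Regard the probabilities as variables. Freeze those equal to 0 or 1, and suppose $F>0$ remain. Require the variables of each choice to sum to one; this gives at most $F/2$ equations. Also preserve every coordinate in which the unfrozen options have total absolute value above $2\gamma$; this gives fewer than $F/2$ equations. We can therefore move along a line until another variable freezes, and repeat. Once a coordinate is no longer preserved, it changes by at most $2\gamma$. ■

### 2.2 Hierarchies and the pyramid

Fix integers $A\ge1$ and $\Lambda\ge100A$, and put $R_j=\Lambda^j$. A *hierarchy* is a sequence of partitions of $V$, at *levels* $0,\dots,J$ with $J\ge1$, each refining the next. Its parts are called *cells*. Level 0 consists of the singletons, and level $J$ of the single cell $V$. Cells at different levels count as distinct, so the cells form a rooted tree. We require:

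**(H1)** Any two vertices of a level-$j$ cell are at distance at most $AR_j$ in $G$.

**(H2)** For $j\ge1$, every ball of radius $6R_j$ meets at most $A$ cells of level $j$.

These conditions are a nested form of bounded Assouad–Nagata dimension. They imply:

**(H3)** A cell of level below $j$ is within distance $5R_j$ of at most $A$ cells of level $j$.

Let $\nu(Z)$ be the number of children of $Z$, with $\nu(Z)=1$ at level 0. Let $\nu_j$ be its maximum over level $j$, put $\nu_{J+1}=1$, and define
$$\tau_j=4^j\ln(3\nu_{j+1}).$$
A function $\kappa$ on cells is *admissible* if every cell $Z$, of level $a$, satisfies
$$\tau_a+4^a\nu(Z)+\sum_{a<j\le J}\min\{\tau_j,|Z|/R_j\}=O(\kappa(Z)),\tag{1}$$
$$\kappa(Z)R_a=O(2^{-a}|Z|).\tag{2}$$
The constants in Section 3 depend only on $A$, $\Lambda$ and the constants in (1) and (2).

The *pyramid* is a graph whose vertices are the cells. Two cells are adjacent if their levels differ by at most one and their distance is at most $9R_j$, where $j$ is the larger level.

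### 2.3 Drawings

For a graph $H$, let $H[b]$ have vertex set $V(H)\times[b]$, with $(v,c)$ adjacent to $(v',c')$ whenever $v$ is adjacent to $v'$. A *drawing* of $H[b]$ in $G$ assigns to each vertex a vertex of $G$, called its *port*. It assigns to each edge a path between the ports of its endpoints. Edges with no common endpoint must receive vertex-disjoint paths.

**Lemma 2.2** *Let $H$ be connected and bipartite with at least one edge, and let $b\ge2$. A drawing converts walks in $H[b]$ of load at most $\lambda$ into paths in $G$, between the corresponding ports, of load at most $\lambda$.*

**Proof:** Replace each edge by its path and erase loops. Fix a vertex $z$ used by the drawing. The edges whose paths contain $z$ pairwise share an endpoint. As $H[b]$ has no triangles, they all share one endpoint $u$. If $z$ is the port of $u'$, then $u=u'$, since $u'$ has at least two edges. Thus every walk whose image contains $z$ visits $u$. ■

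## 3 Rounding in the pyramid

The main result of this section is Theorem 3.1. Here we allow $s_i=t_i$. The *bundles* in the statement will later be copies of a single request.

**Theorem 3.1** *Let $G$ be given with a hierarchy and an admissible $\kappa$, and let $M$ be a positive integer. Suppose the demands are powers of two not exceeding one, we have a fractional routing of vertex load at most $M$, and the requests are partitioned into bundles of size at most $M/4$. Then we can efficiently give each request a color in $[M]$ and a pyramid path from $\{s_i\}$ to $\{t_i\}$ such that:*

*(a) requests in one bundle have distinct colors;*

*(b) each color has load $O(\kappa(Z))$ on every cell $Z$.*

### 3.1 Classes and groups

The *class* $j_i$ of request $i$ is the least $j\in[J-1]$ such that at least half of its flow uses paths with at most $R_j$ vertices. If there is no such $j$, put $j_i=J$.

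The *short flow* of the request is its distribution conditioned on at most $R_{j_i}$ vertices, with no conditioning if $j_i=J$. Its *long flow* is its distribution conditioned on at least $R_{j_i-1}$ vertices. Each condition has probability at least $1/2$. Hence the short flows have vertex load at most $2M$, and so do the long flows. By (H2), the short flow of request $i$ meets at most $A$ cells of level $j_i$.

Request $i$ has two *ends*, located at $s_i$ and $t_i$, each of mass $\rho_i$ and class $j_i$. Write $v_e$ for the location of end $e$. The ends at one vertex have mass at most $2M$.

We group the ends from the bottom of the hierarchy upward. At a cell $Z$ of level $a$, do the following.

1. List the ends passed up by its children, in nonincreasing order of class. If $a=0$, list the ends located in $Z$ in this order.
2. Let $U(Z)$ be the shortest prefix of mass at least $2^aM$, or the whole list if there is none. Pass $U(Z)$ to the parent, if any.
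3. Cut the rest into consecutive *groups* of mass between $M$ and $2M$; the last may be lighter. These groups *settle* at $Z$.

The set $U(Z)$ has mass at most $2^{a+1}M$, and $O(2^a\nu(Z))$ groups settle at $Z$. The *sponsor* of a group is the block just before it in the list. This is either a group of mass at least $M$, or $U(Z)$ with mass at least $2^aM$. Every end of the sponsor has class at least that of every end of the group.

A coloring is *fair* if it satisfies (a), and each color has mass at most $34$ in every group and at most $66\cdot4^a$ in every set $U(Z)$ of level $a$.

We shall color the requests one at a time. A color is *barred* for a request in three cases:

- its bundle has already used the color;
- the color has mass at least $32$ in a group containing one of its ends;
- the color has mass at least $64\cdot4^a$ in a level-$a$ set $U(Z)$ containing one of its ends.

Avoiding barred colors gives a fair coloring. Their number is at most
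$$\frac M4+2\cdot\frac{2M}{32}+2\sum_{a\ge0}\frac{2^{a+1}M}{64\cdot4^a}=\frac M2.\tag{3}$$

### 3.2 Choosing colors and paths

A *cover* of a path is a set of pairwise disjoint cells whose union contains all its vertices.

**Lemma 3.1** *We can efficiently find a fair coloring and, for each $i$, an $(s_i,t_i)$-path with a cover by cells of level at most $j_i$, such that the following holds. In each color, the requests whose covers contain a given cell of level $a$ have mass $O(\tau_a)$.*

**Proof:** Put $S=32A$, $\theta_a=2^{-a-2}$, and
$$g_a(u)=\frac{\exp(\theta_a(u-S-1))}{\nu_{a+1}}.$$
Let $x_i(v)$ be the probability that the short flow of $i$ visits $v$. For a color $c$, let $y_c(Z)$ be the mass of the requests already colored $c$ whose covers contain $Z$. If $Z=\{v\}$, add to this a *reserve* of $(16A/M)\rho_ix_i(v)$ for every request $i$ not yet handled. These reserves total at most $S$.

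Define $\Psi_c(Z)=y_c(Z)$ at level 0, and at level $a\ge1$ define
$$\Psi_c(Z)=y_c(Z)+\sum_{X\text{ a child of }Z}g_{a-1}(\Psi_c(X)).$$
Each $\Psi_c(Z)$ is a convex, nondecreasing function of the variables $y_c$.

*Covering one path.* Fix a color, which we omit from the notation, and a path $P$ of mass $\rho$. Put $\Delta(\{v\})=\rho$ for $v\in P$, and $\Delta(\{v\})=0$ otherwise. At level $a\ge1$ put
$$\Delta(Z)=\min\Big\{\rho,\ \sum_{X\text{ a child of }Z}\big[g_{a-1}(\Psi(X)+\Delta(X))-g_{a-1}(\Psi(X))\big]\Big\}.\tag{4}$$
To cover $P\cap Z$, take $Z$ itself if the sum in (4) exceeds $\rho$, and otherwise recurse on its children. At level 0, take the singletons on $P$. Adding this cover increases $\Psi(Z)$ by exactly $\Delta(Z)$.

For $0\le\delta\le1$ we have $g_a(u+\delta)-g_a(u)\le\exp(\theta_a)g_a'(u)\delta$. Since $\sum_a\theta_a\le1/2$, induction and the chain rule give
$$\Delta(Z)\le2\rho\sum_{v\in P}\frac{\partial\Psi(Z)}{\partial y(\{v\})}.\tag{5}$$

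*The algorithm.* In phase $j=1,\dots,J$ we handle the requests of class $j$. For every cell $Y$ of level $j$ we maintain
$$\sum_c\Psi_c(Y)\le M\qquad\text{and}\qquad\max_c\Psi_c(Y)\le S+1.\tag{6}$$
When the phase starts, $y_c(Y)=0$, and each child of $Y$ has potential at most $S+1$. Thus $\Psi_c(Y)\le1$, and (6) holds.

To handle request $i$, first delete its reserves in all colors. Let $D(Y)$ be the resulting decrease of $\sum_c\Psi_c(Y)$. By convexity, with derivatives taken after the deletion,
$$D(Y)\ge\frac{16A}{M}\,\rho_i\sum_c\sum_vx_i(v)\frac{\partial\Psi_c(Y)}{\partial y_c(\{v\})}.$$
Now choose a uniformly random color $c$ and an independent path $P$ from the short flow. By (5), $\mathbf E[\Delta(Y)]\le D(Y)/(8A)$. Markov's inequality and (6) give
$$\Pr[\Delta(Y)>D(Y)]\le\frac1{8A},\qquad\Pr[\Psi_c(Y)>S]\le\frac1{32A}.$$
The short flow meets at most $A$ cells $Y$. By (3), the probability that $c$ is barred, or that one of these events occurs for such a cell, is at most $\frac12+\frac18+\frac1{32}<1$.

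Find by enumeration a pair $(c,P)$ avoiding all these events. Cover $P$ inside each level-$j$ cell by the rule above. This preserves (6). The estimates have constant slack, so it suffices to evaluate the potentials to polynomially many bits.

*The loads.* A cell $X$ of level $a$ has received mass at most $S+1$ before phase $a+1$. Suppose it is put in a cover later. Then $\Delta(X)=\rho$, and the sum in (4) at its parent was at most $\rho$. By convexity, $g_a'(\Psi_c(X))\le1$ just before the insertion. At that moment,
$$y_c(X)\le\Psi_c(X)\le S+1+\theta_a^{-1}\ln(\nu_{a+1}/\theta_a)=O(\tau_a).$$
The insertion adds at most one. ■

### 3.3 Changing levels

Consecutive cells of a cover may have very different levels. Climbing the pyramid exactly where they meet could overload the intermediate levels, so we spread the climbs out.

A *chain* is a sequence of cells, called its *entries*, with a mass of at most one. Consecutive entries must be at distance at most $4R_j$, where $j$ is the larger of their levels. A step between levels differing by two or more is a *jump*, and is charged to its higher cell.

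An entry of level $a$ has *length* $R_a$. By (H1), a block of consecutive entries of total length $\lambda$ covers a set of diameter at most $(A+8)\lambda$. In particular,
$$\text{a block of length at most }4R_{j-1}\text{ covers a set of diameter at most }R_j/2.\tag{7}$$

An entry of level $j\ge1$ is *early* if the entries before it have total length less than $R_{j-1}$. The *head* of a chain is its last early entry, or its first entry if none is early. The *tail* is the head of the reversed chain.

**Lemma 3.2** *Suppose a family of chains has load $O(\kappa(Z))$ on every cell $Z$, and the jumps charged to each level-$j$ cell have mass $O(\tau_j)$. Then we can efficiently join the head of each chain to its tail by a pyramid path, with load $O(\kappa(Z))$ on every cell $Z$.*

**Proof:** A *$j$-run* is a maximal nonempty block of entries of level below $j$. It is *short* if its length is less than $R_{j-1}$, and *long* otherwise. Every entry has a *representative*, initially itself. In step $j=1,\dots,J$, treat each $j$-run that has a neighboring entry of level $j$ as follows.

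- If the run is short, make one such neighbor the representative of all its entries.
- If it is long, do the following for each such neighbor $Y$. Take the shortest segment of the run that begins next to $Y$ and has length at least $R_{j-1}$. Choose one of its entries with probability proportional to length, and let $X$ be that entry's representative. Create a *ramp* consisting of $X$, its ancestors up to level $j-1$, and then $Y$.

An entry of level $a$ represents at most itself and two adjacent short $a$-runs. These have total length at most $2R_a$. So for any ramp, the entries after $Y$ up to and including $X$ have length at most $4R_{j-1}$. By (7), $\operatorname{dist}(X,Y)\le5R_j$, and the ramp is a pyramid path.

We claim that before step $j$, the representatives of any $j$-run lie in that run and are connected in the pyramid through entries and ramps. This is clear for $j=1$. A $(j+1)$-run consists of level-$j$ entries and $j$-runs, and if it has no level-$j$ entry there is nothing to prove. Otherwise each of its long $j$-runs is joined by ramps to its level-$j$ neighbors, and each short one is represented by such a neighbor. Two level-$j$ entries that are consecutive, or separated by one short run, are at distance at most $9R_j$ by (7). They are therefore equal or adjacent in the pyramid. This proves the claim.

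After step $J$, all representatives are connected. An initial $j$-run followed by a level-$j$ entry is short exactly when that entry is early. So the first entry is finally represented by the head. Likewise the last entry is represented by the tail.

It remains to bound the load on interior cells of ramps. Fix a cell $Z$ of level $a$, and consider ramps made in step $j>a$. We bound their load on $Z$ in two ways.

First, a ramp has interior cells only if the step from $Y$ into the run is a jump. Otherwise its segment is a single entry of level $j-1$, which represents itself. By (H3) and the hypothesis on jumps, the load is $O(\tau_j)$.

Second, a given entry of level $a'$ can start at most two of these ramps, each with probability at most $2R_{a'}/R_{j-1}$. By (2), the expected load is at most
$$\sum_{a'<a}\ \sum_{X\subseteq Z\text{ of level }a'}O(\kappa(X))\frac{R_{a'}}{R_{j-1}}=O(|Z|/R_j).$$

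Summing the smaller bound over $j$ gives $O(\kappa(Z))$ by (1). Finally, a ramp has at most one interior cell per level. Apply Lemma 2.1 to the choices of ramps, scaling the coordinate of a level-$a$ cell by $2^{-a}$. Its load changes by $O(2^a)$, which is $O(\kappa(Z))$. ■

### 3.4 Connecting the terminals

Fix one color from Lemma 3.1. For each of its requests, list the cover cells in order along the path and erase loops. The result is a chain, the *trunk*, in which consecutive entries are at distance one. The trunks satisfy the hypotheses of Lemma 3.2.

The *target* $Y_e$ of an end $e$ is the head of its trunk if $e$ is the end at $s_i$, and the tail otherwise. It remains to join $\{v_e\}$ to $Y_e$. A target of level 0 equals $\{v_e\}$, so we disregard those ends. For a target of level $j\ge1$:

- the class of $e$ is at least $j$;
- $\operatorname{dist}(v_e,Y_e)\le R_j$, by (7);
- the ends with this target have mass $O(\tau_j)$.

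Call a pyramid edge *tight* if its cells are at distance at most $2R_a$, where $a$ is the larger of their levels.

**Lemma 3.3** *There are random walks from each $\{v_e\}$ to $Y_e$, using tight edges, with load $O(\kappa(Z))$ on every cell $Z$.*

**Proof:** Let $j$ be the level of $Y_e$. If $e$ does not settle at a level below $j-1$, climb through the ancestors of $\{v_e\}$ to level $j-1$, and step to $Y_e$. Otherwise proceed as follows.

1. Climb to the cell where the group of $e$ settles.
2. Choose an end $e'$ of its sponsor, of any color, with probability proportional to mass. Descend to $\{v_{e'}\}$.
3. Choose a path from the long flow of the request of $e'$, oriented from $v_{e'}$. Follow it to a uniformly random one of its first $R_{j-1}$ vertices. This is possible because $e'$ has class at least $j$.
4. Climb to level $j-1$, and step to $Y_e$.

Step 3 finishes within distance $AR_{j-2}+R_{j-1}\le R_j$ of $v_e$. Hence all edges used are tight.

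Fix a cell $Z$ of level $a$. An initial climb visits $Z$ only if its end lies in $U(Z)$ or settles at $Z$. By fairness, these climbs contribute $O(4^a+2^a\nu(Z))$.

Again by fairness, the expected mass that chooses an end $e'$ of mass $\rho'$ is at most
$$34\rho'\Big(\frac1M+\sum_{a'\ge0}\frac1{2^{a'}M}\Big)=\frac{102\rho'}{M}.\tag{8}$$
A descent enters $Z$ only if $e'\in U(Z)$, so descents contribute $O(2^a)$. Since the long flows have load at most $2M$, (8) also shows that step 3 puts load $O(1)$ on each singleton.

It follows that, for targets of level $j$, the mass starting step 4 at any one vertex is $O(1/R_{j-1})$. For $j>a$, these final climbs put load $O(|Z|/R_j)$ on $Z$. By (H3), their load is also $O(\tau_j)$. Now apply (1). ■

**Lemma 3.4** *We can efficiently find, for each end $e$, a chain with head $\{v_e\}$ and tail $Y_e$, so that these chains satisfy the hypotheses of Lemma 3.2.*

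**Proof:** Treat each value $\rho$ of the mass separately. Regard the walks of Lemma 3.3 for the ends of mass $\rho$ as a flow of a single commodity, with one unit per end. Round up the flow through each cell and apply the integrality theorem for network flows. This gives each end a walk along tight edges from $\{v_e\}$ to *some* target. Each target receives as many walks as it has ends. The masses are powers of two, so over all values of $\rho$ each load increases by at most 2.

We now correct the destinations, processing the targets in nondecreasing order of level. We maintain three properties.

- Every end with an unprocessed target holds a chain from $\{v_e\}$ to some unprocessed target.
- Each unprocessed target is the last entry of as many of these chains as it has ends.
- In these chains, every step that raises the level is a tight pyramid edge.

Consider the next target $Y$, of level $j$, and an end $e$ with $Y_e=Y$. Its chain finishes at level at least $j$, and meets level $j-1$ before any higher level. Split the chain after its shortest prefix of length at least $R_{j-1}$. This prefix has all levels below $j$, and length less than $2R_{j-1}$.

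The suffix is nonempty, and its first entry $X$ has level at most $j$. The step into $X$ spans distance at most $2R_j$: either it rises to level $j$ and is tight, or it spans at most $4R_{j-1}$. By (7),
$$\operatorname{dist}(Y,X)\le R_j+R_j/2+2R_j\le4R_j.\tag{9}$$
The last entry of the prefix is likewise within distance $4R_j$ of $Y$. Give $e$ its prefix followed by $Y$ as its final chain.

Do this for every end of $Y$, and discard the suffixes that finish at $Y$. By the second property, the remaining suffixes are exactly as numerous as the chains of other ends that finish at $Y$. Append one suffix to each such chain. By (9), the results are chains. The new steps from $Y$ to $X$ do not raise the level, so all three properties persist.

Each end has created one new entry, at its own target, and at most two jumps, both charged to that target. This gives the required bounds on loads and jumps.

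In a final chain no entry is early. The last entry is preceded by length at least $R_{j-1}$, and any other entry of level $a\ge1$ is preceded by one of level $a-1$. So the head is $\{v_e\}$. The last entry has strictly the highest level, so it is the tail. ■

**Proof of Theorem 3.1:** Use the coloring of Lemma 3.1. In each color, apply Lemma 3.2 to the trunks and to the chains of Lemma 3.4. Concatenate the paths obtained for each request, and erase loops. ■

## 4 Constant congestion on butterflies and meshes

We now construct hierarchies for the two families and convert pyramid paths into paths of $G$.

### 4.1 The butterfly

A *box* on the interval $[p,p+h]$ is a connected component of the subgraph induced by those stages. It is a copy of $B_h$, of diameter at most $2h$, and we call $h$ its *depth*.

Take $A=26$ and $\Lambda=2600$, and let $J$ be least with $R_J>r$. At level $j$, cut the stages into *cores* $[mR_j,(m+1)R_j)$. For $j\ge1$, extend each core by $6R_j$ on both sides. All intervals are truncated to $[0,r]$. Each box on the extended interval defines one cell, consisting of its vertices whose stages lie in the core.

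These partitions are nested and satisfy (H1). A ball of radius $6R_j$ meets at most 13 cores. If it meets a cell, then its center lies in the box defining that cell. So it meets at most one cell per core, and (H2) holds.

For a cell $Z$ of level $a$, set
$$\kappa(Z)=|Z|/R_a^2.$$
Condition (2) is immediate. For $a\ge1$ we have $2^{R_{a-1}}\le|Z|\le2^{O(R_a)}$. Hence $\tau_j=O(R_j^2)$, and $\nu(Z)\le|Z|2^{-R_{a-2}}$ for $a\ge2$. The latter bound handles the term $4^a\nu(Z)$ in (1). The terms of the sum with $j\ge2a$ total $O(|Z|/R_a^2)$. The remaining terms and $\tau_a$ total $O(R_a^4)$, which is also $O(|Z|/R_a^2)$. Thus $\kappa$ is admissible.

The next proof rounds a two-phase random routing in the style of Valiant and Brebner (1981). All levels are rounded together, which keeps the total error constant.

**Lemma 4.1** *In the butterfly, pyramid paths between singletons, with masses at most one and load $O(\kappa)$, can be efficiently converted into paths of $G$ with the same endpoints and vertex load $O(1)$.*

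**Proof:** For each visit of a path to a cell, choose a uniformly random vertex of the cell as its *hub*. For a step whose higher cell has level $j$, extend that cell's core by $16R_j$ on both sides. Call the resulting interval $[p,p']$ the *window* of the step. The two cells are at distance at most $9R_j$, so both lie in one box on the window.

Send a *token* from each of the two hubs of the step. A token starting at stage $m$ first walks down to stage $p$. When it leaves stage $\ell$, it sets bit $\ell$ to a random value $\xi_\ell$. It then walks up to stage $p'$, setting bit $\ell$ to a random value $\eta_\ell$ on entering stage $\ell$. The two tokens share their bits $\eta_\ell$, so they meet. All other choices are independent.

*Expected load.* Fix a vertex $z$, a window and a starting stage. On either leg, a token's row at the stage of $z$ is its starting row with a fixed set of bits randomized. So the expected number of visits to $z$, summed over all starting rows, is at most 2.

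The expected mass of level-$j$ tokens starting at any one vertex is $O(R_j^{-2})$, by the choice of $\kappa$. Only $O(1)$ level-$j$ windows contain the stage of $z$, and each has $O(R_j)$ starting stages. The expected load at $z$ is therefore $\sum_jO(1/R_j)=O(1)$.

*Rounding.* We fix the random choices in phases. First fix all hubs. Then fix all bits $\xi_\ell$, in one phase for each $\ell=r,\dots,1$. Then fix all bits $\eta_\ell$, in one phase for each $\ell=1,\dots,r$.

A *slice* of depth $h$ is the set of $2^h$ vertices at one stage of a box of depth $h$. Each vertex lies in at most $h+1$ slices of depth $h$. After every phase, each position along a token's walk is uniformly distributed on a slice. For the positions affected by a phase, the boxes of these slices have the following intervals, where $\ell'$ is the stage of the position.

| Phase | First leg | Second leg |
|---|---|---|
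| hubs | $[\ell',m]$ | $[p,\max\{\ell',m\}]$ |
| $\xi_\ell$ | $[\ell',\ell-1]$ for $\ell'<\ell$ | $[p,\ell-1]$ for $\ell'<\ell$ |
| $\eta_\ell$ | none | $[\ell,\ell']$ for $\ell'\ge\ell$ |

In each phase a choice affects at most two tokens. For each token, at most $h+1$ affected positions are assigned to slices of depth $h$.

Describe an option by a vector with one coordinate per slice. The coordinate is the mass of the affected positions assigned to that slice, divided by $(h+1)^3$. These vectors have $\ell_1$-norm $O(1)$. By Lemma 2.1, we can carry out the phase with an error of $O((h+1)^3)$ in the mass assigned to each slice of depth $h$.

The table shows that a slice receives an error in at most three phases. An error of one on a slice changes the conditional expected load of each of its vertices by $2^{-h}$. So the final load of any vertex exceeds its original expectation by at most
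$$\sum_{h\ge0}O\big((h+1)^4\,2^{-h}\big)=O(1).\qquad■$$

### 4.2 Meshes

**Lemma 4.2** *Let $q\ge3$. Cut each coordinate range of a $q$-dimensional mesh into $N'$ intervals of length at least $(2q+1)b$, and let $H=[N']^q$ be the mesh of the resulting blocks. Then we can efficiently find a drawing of $H[b]$ in which the port of $(v,c)$ lies in block $v$.*

**Proof:** Give $(v,c)$ the label
$$(2q+1)(c-1)+\Big(\sum_{m=1}^qm\,v_m\bmod(2q+1)\Big).$$
The vertices of $H[b]$ over one block and its neighbors all have distinct labels. The *offset* of a coordinate is its position within its interval, counted from zero. Let the port of $(v,c)$ be the point of block $v$ whose offsets all equal its label.

Draw an edge by moving from one port to the other, one coordinate at a time. Each point of this path lies in one of the two blocks, and at least $q-1$ of its offsets equal one of the two labels.

Suppose the paths of two edges with no common endpoint share a point. The four endpoints lie over that point's block and its neighbors, so their labels are distinct. This forces $2(q-1)\le q$, a contradiction. ■

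Take $A=13^q$ and $\Lambda=100A$, and suppose the mesh has side $\Lambda^J$ with $J\ge1$. The level-$j$ cells are the aligned cubes of side $R_j$. Conditions (H1) and (H2) hold, $\nu_j\le\Lambda^q$, and $\tau_j=O(4^j)$.

Give every level-$a$ cell the value $\kappa_a=4^{qa}$. Condition (2) is immediate. In (1), the terms with $j\le qa$ total $O(4^{qa})$, and those with $j>qa$ total at most one. So $\kappa$ is admissible.

**Lemma 4.3** *The conclusion of Lemma 4.1 also holds for these meshes.*

**Proof:** Replace each pyramid step by at most one parent–child step and $O(1)$ steps between face-adjacent cubes at the higher level. The loads remain at most $C\kappa_a$ for a constant $C$.

We remove the levels from the top down. Suppose the highest remaining level is $j\ge1$, with load at most $L_j$. Put $b=2\cdot4^q$, so that $(2q+1)b\le\Lambda$. Distribute the visits to each level-$j$ cell among $b$ copies, each receiving mass at most $L_j/b+1$.

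By Lemmas 4.2 and 2.2, the maximal stretches of the walks at level $j$ become paths at level $j-1$, with load at most $L_j/b+1$. Join the first and last ports of each stretch, inside their cubes, to the children through which the stretch was entered and left. At level $J$ there is only one cube, and we join these children directly.

We never create parent–child steps. So the joining paths inside one level-$j$ cube have mass at most $2C\kappa_j$, and
$$L_{j-1}\le C\kappa_{j-1}+2C\kappa_j+L_j/b+1.$$
Since $\kappa_j/b=\kappa_{j-1}/2$, induction gives $L_j=O(\kappa_j)$ uniformly in $j$. In particular $L_0=O(1)$. ■

Combining these lemmas with Theorem 3.1 gives:

**Theorem 4.1** *Let $G$ be a butterfly, or a mesh of fixed dimension $q\ge3$ and side $\Lambda^J$. Under the hypotheses of Theorem 3.1 on the requests, we can efficiently give each request a color in $[M]$ and a path in $G$. Requests in one bundle get distinct colors, and each color has vertex load at most an integer constant $L$.*

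## 5 Routing in rounds and applications

To reduce the load from $L$ to one, we apply Theorem 4.1 to a slightly coarser network. Put $b=4L+1$.

**Lemma 5.1** *Let $G$ be a butterfly, or a mesh $[N]^q$ with fixed $q\ge3$, whose size exceeds a suitable constant. We can efficiently find a network $H$ as in Theorem 4.1, a map $\pi:V(G)\to V(H)$, and a drawing of $H[b]$ in $G$ such that:*

*(a) $\pi$ sends adjacent vertices to adjacent or equal vertices, and each vertex of $H$ has $O(1)$ preimages;*

*(b) every vertex $u$ is within distance $O(1)$ of the ports over $\pi(u)$.*

**Proof:** For a mesh, let $N'$ be the largest power of $\Lambda$ with $(2q+1)bN'\le N$. Apply Lemma 4.2 with nearly equal intervals, and map each point to its block.

For $B_r$, let $h<r$ be a large constant. The vertices of $H$ are the boxes of depth $h$. Join two boxes on consecutive intervals if they lie in a common box of depth $h+1$. Naming each box by its first stage and its $r-h$ fixed bits shows that $H$ is $B_{r-h}$. Map $(x,\ell)$ to the box containing it whose first stage is $\min\{\ell,r-h\}$. This gives (a).

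Choose each port independently and uniformly in its box, which gives (b). Draw each edge by two tokens, as in Lemma 4.1, within its box of depth $h+1$. The route has $O(h)$ vertices. It contains any given vertex with probability $O(2^{-h})$, because $h$ bits of a token's row are uniform at every position.

A vertex of $G$ is available to $O(b^2h)$ routes, and edges with no common endpoint have independent routes. Hence a given route meets, in expectation, $O(b^2h^22^{-h})$ routes of edges disjoint from its own.

Take these meetings as bad events. A bad event shares variables only with bad events involving one of $O(b)$ edges. Their probabilities sum to $O(b^3h^22^{-h})$, which is below $1/8$ for large $h$. The Local Lemma applies with constant slack, taking each event's parameter to be twice its probability. Each event has boundedly many variables and neighbors, so the deterministic algorithm of Moser and Tardos (2010) finds the drawing in polynomial time. ■

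We can now prove the main theorem.

**Theorem 5.1** *Let $G$ be a butterfly, or a mesh $[N]^q$ with fixed $q\ge3$, with unit edge capacities. Let $\mathcal T$ have demands in $(0,1]$, and let $M_0\ge\chi^*(\mathcal T)$ be a positive integer. In deterministic polynomial time we can route $\mathcal T$ in $O(M_0)$ rounds, each of vertex load at most one. If the requests are partitioned into bundles of size at most $M_0$, we can also put the requests of each bundle in distinct rounds.*

**Proof:** We may assume $M_0\le k$, since otherwise each request can have its own round. If $G$ has bounded size, the total demand is $O(M_0)$. First-fit in nonincreasing order of demand then gives $O(M_0)$ rounds of total demand at most one, respecting the bundles. So assume that Lemma 5.1 applies.

Round the demands up to powers of two. Treat the demands equal to one separately from those at most $1/2$. Put $\lambda=1$ in the first case and $\lambda=1/2$ in the second.

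An optimal fractional routing projects under $\pi$ to a routing in $H$ of vertex load $O(M_0)$. Apply Theorem 4.1 to $H$ with a suitable $M=O(M_0)$. It remains to split each color into $O(1)$ rounds.

Fix a color. At every vertex of $H$, pack the paths through it into bins of size $\lambda$ by first-fit. At most $2L/\lambda+1\le b$ bins are used. This lifts the paths to $H[b]$, and Lemma 2.2 turns them into *main paths* in $G$ of load at most $\lambda$.

Join each terminal to its end of the main path by a shortest *access path*. Access paths have length $O(1)$. They also have load $O(1)$: a request whose access path contains a given vertex must use one of $O(1)$ vertices of $H$.

If $\lambda=1$, the main paths are pairwise disjoint. Draw an arc from one request to another if an access path of the first meets any part of the route of the second. Out-degrees are $O(1)$, so the underlying graph can be greedily colored with $O(1)$ colors. Each of these colors is a round of vertex-disjoint routes.

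If $\lambda=1/2$, take the requests in nonincreasing order of demand. Put each in the first round where the access load stays at most $1/2$, counting a request once per vertex. An unavailable round has access load at least $1/4$ at one of the request's $O(1)$ access vertices. So only $O(1)$ rounds are unavailable. In each round, the main paths and the access paths each contribute at most $1/2$ to a vertex. Erasing loops completes the proof. ■

**Corollary 5.1** *On butterflies, and on meshes $[N]^q$ with fixed $q\ge3$, with unit capacities and demands at most one, the following have deterministic constant-factor approximation algorithms:*

*(i) routing in rounds;*

*(ii) minimizing the edge congestion of an unsplittable routing of all requests;*

*(iii) the weighted UCUFP, the weighted MDP, and weighted vertex-disjoint paths.*

*In (iii) the solution has weight $\Omega(\alpha^*)$, where $\alpha^*$ is the optimum of the edge-capacitated flow relaxation.*

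**Proof:** For (i), take $M_0=\lceil\chi^*\rceil$. For (ii), scale so that $\max_i\rho_i=1$. The optimum is then at least $\max\{1,\chi^*\}$, and the union of the rounds has congestion $O(\lceil\chi^*\rceil)$.

For (iii) we color copies of a fractional solution, as in Chekuri, Mydlarz and Shepherd (2007). Scale so that $\max_iw_i=1$; then $\alpha^*\ge1$. Suppose an optimal fractional solution routes a fraction $z_i$ of request $i$. Replace that request by a bundle of $\lfloor2kz_i\rfloor$ copies.

The copies have fractional congestion at most $2k$, and total weight at least $2k\alpha^*-k\ge k\alpha^*$. Theorem 5.1 routes them in $O(k)$ rounds, each containing at most one copy of any request. The heaviest round has weight $\Omega(\alpha^*)$. For unit demands its paths are vertex-disjoint, and $\alpha^*$ is also an upper bound on the vertex-disjoint optimum. ■

## 6 Conclusions

On butterflies and on meshes of fixed dimension at least three, the flow relaxation determines both the achievable throughput and the number of rounds to within a constant factor. In particular, the $\Omega(\log\log n)$ bandwidth used by Baveja and Srinivasan (2000) for the butterfly is unnecessary. Our constants are very large, and the proof requires uniform capacities.

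Theorem 3.1 uses only the hierarchy, so constant congestion follows for any network that has a hierarchy with an admissible $\kappa$ and can simulate its pyramid. The de Bruijn and shuffle-exchange networks are natural candidates that we have not treated. We also leave open whether the constant for edge-disjoint routing on meshes can be made independent of the dimension, and whether the cut condition alone guarantees constant congestion on the butterfly.
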